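\documentclass[11pt]{article}

\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,float,tikz}
\usetikzlibrary{arrows.meta}
\usepackage[hidelinks]{hyperref}

\setlist[enumerate]{itemsep=0.2em,topsep=0.2em,label=(\roman*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\ra}{\rightarrow}
\newcommand{\la}{\leftarrow}
\newcommand{\har}{\rightleftharpoons}

\title{A Short Proof of the Structure of Minimal Trails\\ in Restricted DAGs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Derumigny, Horsman and Kurowicka described the minimal activated trails in a directed acyclic graph with no active cycle, under an assumption of local relationships. We give a short, self-contained proof of their theorem. One shortcut argument replaces their case analysis of chords, and the four conclusions of the theorem then follow together. We also correct an auxiliary statement used in the original proof.
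\end{abstract}

\section{Introduction}

Directed acyclic graphs (DAGs) are a standard language for conditional independence. In a Bayesian network, two sets of variables $X$ and $Y$ are independent given a third set $Z$ whenever no trail from $X$ to $Y$ is activated by $Z$ \cite{Pearl}. When activated trails do exist, it is useful to select one with a simple shape. Any trail from $x\in X$ to $y\in Y$ can be written as
\begin{equation}\label{eq:trail}
x \har \cdots \ra c_1 \la \cdots \ra c_2 \la \cdots \ra c_C \la \cdots \har y,
\end{equation}
where $\har$ stands for an arc in either direction and $c_1,\dots,c_C$ are the nodes at which two arcs converge.

Derumigny, Horsman and Kurowicka \cite{DHK} ordered the activated trails and studied the minimal ones, with a view to computations in pair-copula Bayesian networks \cite{PCBN}. Their main theorem \cite[Theorem~5.2]{DHK} assumes that the DAG has no active cycle and that $Y\cup Z$ has local relationships. It states that, on a minimal trail, $c_C$ lies in $Z$, at least one of any two successive converging nodes lies in $Z$, successive terms of $c_1,\dots,c_C,y$ are adjacent, and the part of the trail between two such terms spans a fan of triangles. Their proof, the only one we know of, establishes these four properties in turn. Together with its lemmas, it goes through five lists of excluded chords, with 37 entries in all.

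Our approach is to prove one statement about chords. Take the part of a minimal trail between $c_i$ and $c_{i+1}$, and prolong it from these nodes down to $Z$. We show that, in any DAG, \emph{every chord of the prolonged trail has its tail in $Z$} (Lemma~\ref{lem:chords}). Local relationships make the two ends of this trail adjacent, and the absence of active cycles then forces the whole prolonged trail to span a fan (Lemma~\ref{lem:fan}). All four properties can be read from this fan (Theorem~\ref{thm:main}), with no cases according to which converging nodes lie in $Z$. The statement about chords also gives parts (i)--(iv) of the preparatory result \cite[Theorem~5.1]{DHK}. Part (v) of that result is false as stated (Remark~\ref{rem:counter}). We prove a corrected version, although our argument does not need it.

Several ingredients come from earlier work. The prolonged trails, and the use of local relationships to join their ends, appear in \cite{DHK}. Lemma~\ref{lem:fan} is a variant of \cite[Theorem~4.1]{DHK} with a hypothesis on chords in place of one on length, which is what lets us apply it to prolonged trails. Its proof considers successive neighbours of a node, as in \cite[Lemma~4.4]{DHK}. Rerouting an extremal trail to show that its paths down to $Z$ are disjoint is a known technique, used for a different order by Ali, Richardson and Spirtes \cite{ARS}. Discarding the arcs that leave $Z$ is part of the d-separation test in \cite{Darwiche}. No result of these works is assumed below.

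Sections~\ref{sec:graphs} and~\ref{sec:order} recall the definitions and the order. Section~\ref{sec:treks} treats trails with no converging connection, and Section~\ref{sec:main} contains the main results.

\section{Directed graphs}\label{sec:graphs}

Throughout, $G=(V,E)$ is a DAG. The \textbf{tail} of an arc $u\ra v$ is $u$. A \textbf{trail} is a sequence of distinct nodes in which consecutive nodes are adjacent, and a \textbf{path} is a trail whose arcs all point forward. The nodes of a trail other than its ends are \textbf{inner} nodes. An inner node is \textbf{converging} if both of its arcs on the trail point to it. A \textbf{chord} is an arc of $G$ joining two non-consecutive nodes of the trail, possibly its two ends. Converging nodes and chords of an undirected cycle are defined in the same way.

A trail with no converging node is called a \textbf{trek}. It has the form
\[
q_0\la\cdots\la q_m\ra\cdots\ra q_r,\qquad 0\le m\le r,
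\]
and $q_m$ is its \textbf{common ancestor}. The two assumptions of \cite{DHK} involve the following notions.

\begin{definition}[Active cycle]
An \textbf{active cycle} is an undirected cycle with at least four nodes, no chord, and exactly one converging node.
\end{definition}

\begin{definition}[Local relationships]
A set $K\subseteq V$ has \textbf{local relationships} if two distinct nodes of $K$ are adjacent whenever they are the ends of a trek with no inner node in $K$.
\end{definition}

Fix disjoint sets $X,Y,Z\subseteq V$.

\begin{definition}[Activated trail]
A trail from $X$ to $Y$ is \textbf{activated} by $Z$ if each of its converging nodes is in $Z$ or has a descendant in $Z$, and none of its other nodes is in $Z$.
\end{definition}

Call an arc \textbf{free} if its tail is not in $Z$. The second requirement above says exactly that all arcs of the trail are free.

\section{The order on activated trails}\label{sec:order}

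Let $T$ be an activated trail from $X$ to $Y$, written as in \eqref{eq:trail}, and put $c_0:=x$ and $c_{C+1}:=y$. For $0\le i\le C$, the \textbf{subtrail} $S_i$ is the part of $T$ from $c_i$ to $c_{i+1}$. It is a trek, with inner nodes $t^i_1,\dots,t^i_{n_t(i)}$.

For $1\le i\le C$, fix a shortest path $D_i$ from $c_i$ to the set $Z$, called the \textbf{descendant path} of $c_i$. Let $z_i$ be its last node and $n_Z(i)$ its number of inner nodes. If $c_i\in Z$, then $D_i$ is the single node $c_i=z_i$. Since $z_i$ is the only node of $D_i$ in $Z$, the arcs of $D_i$ are free. Moreover $D_i$ has no chord, because a chord would shorten it or close a directed cycle. By convention, $D_0$ is the single node $z_0:=x$ and $D_{C+1}$ is the single node $z_{C+1}:=y$.

\begin{definition}[Minimal trail {\cite[Definition~3.5]{DHK}}]
The trail $T$ is \textbf{minimal} if the vector
\begin{equation}\label{eq:order}
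\Big(\,\big|\{c_1,\dots,c_C\}\setminus Z\big|,\quad C,\quad \sum_{i=1}^{C}n_Z(i),\quad \sum_{i=0}^{C}n_t(i)\Big)
\end{equation}
is lexicographically smallest among the activated trails from $X$ to $Y$.
\end{definition}

Minimality will be used only through the next observation. To \textbf{lower} a converging node $c_i$ means to replace it by another node of $D_i$.

\begin{lemma}\label{lem:compare}
Let $T$ be minimal, and let $T'$ be a trail from $X$ to $Y$ made of free arcs. Suppose that the converging nodes of $T'$ are obtained by keeping, dropping or lowering each of $c_1,\dots,c_C$. Then all of them are kept, and $T'$ is not shorter than $T$.
\end{lemma}

\begin{proof}
The converging nodes of $T'$ lie on descendant paths, so $T'$ is activated. Dropping a node decreases the second entry of \eqref{eq:order}. Lowering $c_i$ decreases the first entry if the new node is $z_i$, and the third entry otherwise. Neither operation increases any of the first three entries, so by minimality neither occurs. The fourth entry then compares the lengths.
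\end{proof}

\section{Trails with no converging connection}\label{sec:treks}

The following lemma is the only consequence of the absence of active cycles that we need. Its conclusion is drawn in Figure~\ref{fig:fan}.

\begin{lemma}\label{lem:fan}
Assume that $G$ has no active cycle. Let $Q=(q_0,\dots,q_r)$, $r\ge2$, be a trek with $q_0\la q_1$ and $q_0\ra q_r$, and suppose that the tail of every chord is an end of $Q$. Then $Q$ has the form
\[
q_0\la q_1\ra q_2\ra\cdots\ra q_r,
\]
and $q_0\ra q_k$ for all $k=2,\dots,r$.
\end{lemma}

\begin{proof}
Let $q_m$ be the common ancestor. Since $q_0\ra q_r$, the nodes $q_0,\dots,q_{r-1}$ are ancestors of $q_r$, so no chord leaves $q_r$. Hence every chord has the form $q_0\ra q_k$, and $k>m$ by acyclicity.

Let $q_j$ and $q_k$, $1\le j<k$, be successive neighbours of $q_0$ along $Q$. The undirected cycle $q_0,q_j,q_{j+1},\dots,q_k,q_0$ has no chord. It converges at $q_k$, because $q_0\ra q_k$ and $k>m$. The only other node at which it could converge is $q_j$. But either $j=1$ and $q_j\ra q_0$, or $j>m$ and $q_j\ra q_{j+1}$. As the cycle is not active, it must be a triangle, so $k=j+1$.

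Both $q_1$ and $q_r$ are neighbours of $q_0$, and therefore so are all the nodes between them. Thus $q_0\ra q_k$ for all $k\ge2$, and the case $k=2$ gives $m=1$.
\end{proof}

\begin{figure}[H]
\centering
\begin{tikzpicture}[>=Stealth]
\node (q0) at (3,0) {$q_0$};
\node (q1) at (0,1.4) {$q_1$};
\node (q2) at (1.5,1.4) {$q_2$};
\node (q3) at (3,1.4) {$q_3$};
\node (qd) at (4.5,1.4) {$\cdots$};
\node (qr) at (6,1.4) {$q_r$};
\foreach \p/\q in {q1/q0,q1/q2,q2/q3,q3/qd,qd/qr} \draw[->] (\p)--(\q);
\foreach \q in {q2,q3,qr} \draw[->,dashed] (q0)--(\q);
\end{tikzpicture}
\caption{The fan formed by the trek $Q$ (solid) and its chords (dashed).}
\label{fig:fan}
\end{figure}

\section{Properties of minimal trails}\label{sec:main}

For $0\le i\le C$, the \textbf{prolonged subtrail} $Q_i$ runs from $z_i$ to $z_{i+1}$. It follows $D_i$ backwards, then $S_i$, then $D_{i+1}$. For $0<i<C$ it reads
\[
\underbrace{z_i\la\cdots\la c_i}_{D_i}\la t^i_1\har\cdots\har t^i_{n_t(i)}\ra\underbrace{c_{i+1}\ra\cdots\ra z_{i+1}}_{D_{i+1}}.
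\]

\begin{lemma}\label{lem:chords}
Let $T$ be a minimal trail in an arbitrary DAG, and let $0\le i\le C$.
\begin{enumerate}
\item $Q_i$ is a trek with no inner node in $X\cup Y\cup Z$.
\item Every chord of $Q_i$ has its tail in $Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
All trails constructed below consist of free arcs, and each contradiction is with Lemma~\ref{lem:compare}.

\medskip
\textbf{(i):} No inner node of $T$ is in $X\cup Y$, since otherwise we could start or stop $T$ there.

Next, for $1\le j\le C$, the path $D_j$ meets $T\cup X\cup Y$ only in $c_j$. Otherwise, let $w$ be its first node after $c_j$ in this set. By the symmetry between $X$ and $Y$, assume that $w$ lies on $T$ after $c_j$, or in $Y\setminus T$. Follow $T$ to $c_j$, then $D_j$ to $w$, then the rest of $T$ if $w\in T$. This drops $c_j$ or lowers it to $w$, and creates no other converging node, a contradiction.

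Finally, $D_i$ and $D_{i+1}$ are disjoint. Only the case $0<i<C$ remains to be checked. If $w$ is the first node of $D_i$ on $D_{i+1}$, replace $S_i$ by $c_i\ra\cdots\ra w\la\cdots\la c_{i+1}$. This lowers $c_i$ and drops $c_{i+1}$, a contradiction.

So the nodes of $Q_i$ are distinct and its inner nodes avoid $X\cup Y$. By construction, no inner node is converging or in $Z$.

\medskip
\textbf{(ii):} Suppose that a free chord joins $u$ and $v$, with $u$ before $v$ on $Q_i$. Descendant paths have no chords, so $u$ comes before $c_{i+1}$ and $v$ comes after $c_i$. Hence the segment of $Q_i$ between $c_i$ and $u$ is disjoint from the segment between $v$ and $c_{i+1}$. Replace $S_i$ by the first segment, the chord, and the second segment. Since $Q_i$ meets $T$ only in $S_i$, the result is a trail $T'$.

If $u$ lies on $D_i$ and $u\ne c_i$, then $T'$ drops $c_i$ or lowers it to $u$. If $u$ is an inner node of $S_i$, it does not become converging in $T'$. Indeed, an arc of the trek $Q_i$ entering $u$ from the left forces $Q_i$ to continue as a path from $u$ to $v$, so the chord cannot be $v\ra u$. The same two statements hold for $v$ and $c_{i+1}$, by symmetry.

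Thus $T'$ only keeps, drops or lowers converging nodes of $T$, and so it keeps them all. Then $u$ and $v$ both lie on $S_i$, and $T'$ is shorter than $T$, a contradiction.
\end{proof}

We first record what this gives without any restriction on $G$. Parts (i)--(iv) below contain the corresponding parts of \cite[Theorem~5.1]{DHK}. In part (v), the requirement to avoid the rest of $T$ is our correction.

\begin{theorem}\label{thm:general}
A minimal trail $T$ in an arbitrary DAG has the following properties.
\begin{enumerate}
\item No inner node of a subtrail or of a descendant path is in $X\cup Y\cup Z$.
\item The descendant paths have no chords, and neither do the pieces into which $T$ falls when $c_1,\dots,c_C$ are removed.
\item If $1\le i<C$ and $c_i\ra c_{i+1}$, then $c_i\in Z$.
\item If $1\le i<C$ and $c_i\la c_{i+1}$, then $c_{i+1}\in Z$.
\item For $1\le i\le C$, consider the treks from $c_i$ to $c_{i+1}$ that have an arc into $c_i$, an arc into $c_{i+1}$ if $i<C$, no inner node in $Z$, and no node in $T\setminus S_i$. Then $S_i$ is a shortest such trek.
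\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Lemma~\ref{lem:chords}(i). Descendant paths were treated in Section~\ref{sec:order}, and the rest of (ii)--(iv) is Lemma~\ref{lem:chords}(ii). For (v), substitute the trek for $S_i$ and apply Lemma~\ref{lem:compare}.
\end{proof}

We now prove the main theorem, which is \cite[Theorem~5.2]{DHK}. The alternatives (a) and (b) are the two subgraphs drawn in part (iv) of that theorem.

\begin{theorem}\label{thm:main}
Assume that $G$ has no active cycle and that $Y\cup Z$ has local relationships. Let $T$ be a minimal trail with $C\ge1$ converging nodes. Then:
\begin{enumerate}
\item $c_C\in Z$.
\item For $1\le i<C$, at least one of $c_i$ and $c_{i+1}$ is in $Z$.
\item For $1\le i\le C$, there is an arc between $c_i$ and $c_{i+1}$.
\item Let $1\le i\le C$ and $n:=n_t(i)$. Unless $S_i$ is the single arc $c_C\la y$, we have $n\ge1$ and one of the following holds:
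\begin{enumerate}[label=(\alph*)]
\item $c_i\la t^i_1\ra\cdots\ra t^i_n\ra c_{i+1}$, and $c_i$ is a parent of $t^i_2,\dots,t^i_n$ and of $c_{i+1}$;
\item $c_i\la t^i_1\la\cdots\la t^i_n\ra c_{i+1}$, and $c_{i+1}$ is a parent of $t^i_1,\dots,t^i_{n-1}$ and of $c_i$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $1\le i\le C$. If $Q_i$ is a single arc, then $i=C$, the arc is $c_C\la y$, and $c_C=z_C\in Z$, as required. Otherwise we show that either $c_i\in Z$ and (a) holds, or $i<C$, $c_{i+1}\in Z$ and (b) holds. This proves all four parts.

Write $Q_i=(q_0,\dots,q_r)$ with $r\ge2$. By Lemma~\ref{lem:chords}(i) and local relationships, its ends $z_i$ and $z_{i+1}$ are adjacent. By Lemma~\ref{lem:chords}(ii), the tail of every chord is in $Z$, and is therefore an end of $Q_i$.

Suppose that $z_i\ra z_{i+1}$. The first arc of $Q_i$ points to $z_i$, so Lemma~\ref{lem:fan} applies. It shows that $q_0\la q_1$ is the only arc of $Q_i$ pointing to the left. The first arc of $S_i$ points to the left, into $c_i$, so $c_i=q_0=z_i\in Z$. Hence $S_i=(q_0,\dots,q_{n+1})$. Here $n\ge1$, because converging nodes are never consecutive on $T$, and $S_i=Q_i$ if $i=C$. The arcs given by Lemma~\ref{lem:fan} now yield (a).

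If instead $z_i\la z_{i+1}$, then $z_{i+1}$ is the tail of a chord. So $z_{i+1}\in Z$, and $i<C$. The same argument, with $Q_i$ read backwards, gives $c_{i+1}\in Z$ and (b).
\end{proof}

\begin{remark}\label{rem:counter}
In \cite{DHK}, Theorem~\ref{thm:general}(v) is stated without the requirement that the competing trek avoid $T\setminus S_i$, and it is used in that form to prove Theorem~\ref{thm:main}(iv). Substituting such a trek for $S_i$ may repeat a node, which trails are not allowed to do \cite[Section~6]{DHK}. The requirement cannot be omitted, even under the assumptions of Theorem~\ref{thm:main}.

Take $X=\{x\}$, $Y=\{y\}$ and $Z=\{c_1,c_2,c_3\}$ in the DAG of Figure~\ref{fig:counter}. This DAG consists of the trail
\[
T:\quad x\ra c_1\la a_1\ra a_2\ra a_3\ra c_2\la w\la b\ra c_3\la y,
\]
the arcs from $s$ to $c_1,w$, the arcs from $c_1$ to $a_2,a_3,c_2,w$, and the arcs from $c_3$ to $c_2,w$.

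\begin{figure}[H]
\centering
\begin{tikzpicture}[>=Stealth]
\node (x) at (0,0) {$x$};
\node (c1) at (1.5,0) {$c_1$};
\node (c2) at (5,0) {$c_2$};
\node (c3) at (8.5,0) {$c_3$};
\node (y) at (10,0) {$y$};
\node (a1) at (1,1.3) {$a_1$};
\node (a2) at (2.8,1.3) {$a_2$};
\node (a3) at (4.6,1.3) {$a_3$};
\node (s) at (2.3,-1.3) {$s$};
\node (w) at (5,-1.3) {$w$};
\node (b) at (7.7,-1.3) {$b$};
\foreach \p/\q in {x/c1,a1/c1,a1/a2,a2/a3,a3/c2,w/c2,b/w,b/c3,y/c3,s/c1,s/w}
  \draw[->] (\p)--(\q);
\foreach \p/\q in {c1/a2,c1/a3,c1/c2,c1/w,c3/c2,c3/w}
  \draw[->,dashed] (\p)--(\q);
\end{tikzpicture}
\caption{A subtrail of a minimal trail need not be shortest. The free arcs are solid.}
\label{fig:counter}
\end{figure}

Apart from the leaves $x$ and $y$, the graph is a triangulated polygon. So every chordless cycle is a triangle, and none is active. The only neighbour of $y$ is $c_3$, and every trail from $c_1$ to $c_3$ that avoids $c_2$ converges at $w$. Hence $Y\cup Z$ has local relationships.

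The free arcs form exactly two trails from $x$ to $y$, namely $T$ and $x\ra c_1\la s\ra w\la b\ra c_3\la y$. The second has a converging node outside $Z$, so $T$ is the unique minimal trail. Yet the trek $c_1\la s\ra w\ra c_2$ has no inner node in $Z$ and is shorter than $S_1$.
\end{remark}

\section{Conclusion}

Each assumption of the theorem of Derumigny, Horsman and Kurowicka has one role in the proof. Minimality puts the tails of all chords of a prolonged subtrail in $Z$, local relationships join its ends, and the absence of active cycles turns it into a fan. The first step holds in every DAG, so it can also be used under other restrictions on the graph.

\begin{thebibliography}{9}

\bibitem{ARS}
R.~A. Ali, T.~S. Richardson, and P.~Spirtes.
Markov equivalence for ancestral graphs.
\emph{The Annals of Statistics}, 37(5B):2808--2837, 2009.

\bibitem{Darwiche}
A.~Darwiche.
\emph{Modeling and Reasoning with Bayesian Networks}.
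Cambridge University Press, 2009.

\bibitem{DHK}
A.~Derumigny, N.~Horsman, and D.~Kurowicka.
Minimal trails in restricted DAGs.
arXiv:2510.02113, 2025.

\bibitem{PCBN}
A.~Derumigny, N.~Horsman, and D.~Kurowicka.
Restrictions of PCBNs for integration-free computations.
arXiv:2510.03518, 2025.

\bibitem{Pearl}
J.~Pearl.
\emph{Probabilistic Reasoning in Intelligent Systems: Networks of Plausible Inference}.
Morgan Kaufmann, 1988.

\end{thebibliography}

\end{document}
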